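# A Sharp Feasibility Threshold for Output Feedback Stochastic MPC of Large Generic Plants with Hard Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long output feedback can keep a linear system with Gaussian noise feasible with respect to hard input constraints and one-step-ahead state chance constraints. The Kalman filter is in steady state, the constraint set is compact and convex, and the plant satisfies a quantitative controllability condition. We prove that this condition holds with high probability, and with a dimension-free constant, after a small Gaussian perturbation of any large plant with bounded system matrices, box-like constraints, and a number of actuators proportional to the number $n$ of states. If the noise driving the state prediction has effective rank proportional to $n$, then feasibility has a sharp threshold in the size of the constraint set. Slightly below it, every controller fails within a bounded number of steps with probability $1-e^{-\Omega(n)}$. Slightly above it, a predictive controller with polynomial work per step in $n$ fails at rate $e^{-\Omega(n)}$. The constant in the work bound grows rapidly near the threshold. For a family of unstable random plants, we bracket the critical actuator limit by bounds whose ratio tends to one as the instability vanishes.

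## I. Introduction

Stochastic Model Predictive Control (SMPC) accepts occasional state constraint violations in exchange for less conservative behavior. Actuator limits cannot be relaxed in this way. Under Gaussian noise, a controller with bounded inputs and bounded state constraints eventually loses feasibility.

Output feedback designs have avoided this difficulty by bounding the noise [2], relaxing the input constraints [3], or omitting state constraints [4]. The recent design in [5] models the saturation and requires a Schur stable plant. Joa, Bujarbaruah and Borrelli [1] accept the loss of feasibility and bound its rate by a prescribed $p_f$, using Kalman filter confidence sets and an affine tube. This leaves two questions. How large must the constraint set be for *any* controller to achieve a small $p_f$? Can a tractable controller work at that limit?

Dynamic programming characterizes the best success probability [6], but gridding is exponential in the dimension. Classical scenario bounds grow with the number of decision variables and with $1/p_f$ [7]. The closest earlier result we know is due to Nemirovski and Shapiro [8]. For static and two-stage problems, they obtain sample sizes logarithmic in the inverse risk by amplifying the noise. Sampling methods for multistage problems [10]–[12] control expected costs, not exponentially rare failures. Sharp thresholds are known for static convex programs with random data [9].

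This paper answers both questions for large generic plants. The contributions are the following.

- Under a controllability condition (Assumption 1), an exponentially small chance of surviving a short task implies an exponentially small failure rate on tasks of any length, once the constraints are enlarged by a factor $1+\varepsilon$ (Theorem 1). This gives a sharp threshold (Corollary 1).
- Under the same condition, a sampling-based SMPC attains the threshold within a factor $1+O(\varepsilon)$, in competition with all nonlinear, history-dependent output feedback controllers. Its sample size is logarithmic in $1/p_f$ and has no other dependence on the dimension (Theorem 2).
- For bounded plants with proportionally many actuators and box-like constraints, the condition holds after a small random perturbation (Theorem 3). An unstable example is worked out in Theorem 4.

Several tools are borrowed. Lemma 1 applies Maurey's inequality [13] sequentially, in the spirit of the online concentration results of [14]. Lemma 2 is stochastic approximation in policy space, as in [12]. Theorem 3 extends the volume proof [16] of Kashin's theorem [15] to trajectories, in the perturbation model of [17]. The example uses the conditioning technique of [18] to justify a statistical linearization of the kind used in [19].

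*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|_1$ the $\ell_1$ norm, and $\|\cdot\|$ the spectral norm. We write $\xi_{j:k}=(\xi_j,\dots,\xi_k)$. The standard Gaussian measure is $\gamma$. We use Gaussian concentration [20]: if $\xi\sim\gamma$ and $f$ is $\Lambda$-Lipschitz, then for all real $\beta$,
$$\mathbb E\,e^{\beta(f(\xi)-\mathbb Ef(\xi))}\le e^{\beta^2\Lambda^2/2}.\tag{1}$$

## II. Problem Setup

### A. System Dynamics and Estimator

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(\mu_0,P)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent, and $R\succ0$. The Kalman filter is assumed to be in steady state:
$$P=APA^\top+Q-GG^\top,\qquad G=APC^\top(CPC^\top+R)^{-1/2}\ne0 .$$
A *controller* chooses $u_k$ as a Borel function of $y_{0:k}$ and an independent random seed. The a priori state estimate $z_k$ satisfies
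$$z_{k+1}=Az_k+Bu_k+G\xi_k,\qquad z_0=\mu_0,\tag{2}$$
where $\xi_k=(CPC^\top+R)^{-1/2}(y_k-Cz_k)$.

The innovations $\xi_k$ are independent standard Gaussian vectors and do not depend on the controller. Given the seed, $y_{0:k}$ and $\xi_{0:k}$ determine each other, and the conditional law of $x_{k+1}$ is $\mathcal N(z_{k+1},P)$.

### B. Constraints

At time $k$ the controller must choose $u_k\in\mathcal U$ such that
$$\mathbb P(H_ix_{k+1}\le h_i\mid y_{0:k},\text{seed})\ge1-p_x$$
for each row $H_i$ of the state constraint matrix. This is equivalent to
$$z_{k+1}\in\mathcal Z:=\{z: H_iz\le h_i-\mathrm{cdf}^{-1}(1-p_x)(H_iPH_i^\top)^{1/2}\ \ \forall i\},$$
where cdf is the standard normal distribution function. Unlike in [1], the constraint concerns the next state, which $u_k$ can still influence.

We write the constraints as $(z_{k+1},u_k)\in\mathcal K$. The set $\mathcal K$ may be $\mathcal Z\times\mathcal U$ or any other set, provided that it is **compact, convex, and contains the origin**. Fix $\rho>0$ with $|\mu_0|\le\rho$ and $|a|\le\rho$ for all $a\in\mathcal K$, and put
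$$d=\rho^2/\|G\|^2 .$$
For unit boxes and bounded $\|G\|$, the number $d$ is at least of order $n$.

### C. Feasibility Problem

For a task length $T$ and a scale $s>0$, define
$$V_T(s)=\sup_{\text{controllers}}\mathbb P\big((z_{k+1},u_k)\in s\mathcal K,\ \ 0\le k<T\big).$$
This is nondecreasing in $s$ and nonincreasing in $T$. For $s\ge1$ and $p_x\le1/2$, a guarantee for $s\mathcal K$ is also a guarantee for the original constraints when $\mu_0$ and all standard deviations are divided by $s$.

**Assumption 1.** There are $\kappa\ge1$ and an integer $1\le L\le\kappa$ such that $\|A\|,\|B\|\le\kappa$ and, whenever $|e|\le\rho/\kappa$, the equations
$$\zeta_1=B\nu_0+e,\qquad \zeta_{t+1}=A\zeta_t+B\nu_t\ \ (1\le t<L),\qquad \zeta_L=0\tag{3}$$
have a solution with $(\zeta_{t+1},\nu_t)\in L^{-1}\mathcal K$ for $0\le t<L$.

For unit boxes, this asks that a disturbance of size $\sqrt n/\kappa$ can be rejected even if it falls on a single coordinate. Theorem 3 shows that generic plants can do so with $\kappa$ independent of $n$.

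### D. Solution Approach

We first let short plans violate the dynamics while satisfying the constraints surely. We then average overlapping plans and cancel the remaining violation using (3).

**Definition 1.** A *relaxed policy* of length $N$ is a sequence $a_t=(z_{t+1},u_t)\in\mathcal K$, $0\le t<N$, where $a_t$ is a function of $\xi_{0:t}$ and possibly of an independent seed. Its *residuals* are
$$r_t=Az_t+Bu_t+G\xi_t-z_{t+1},\qquad z_0=\mu_0 .$$

## III. Constructing Relaxed Policies

### A. From a Controller That Rarely Succeeds

Maurey's inequality [13] states that if $f\ge0$ is lower semicontinuous and $\int e^{-f}d\gamma>0$, then
$$\int\exp\Big(\inf_{\xi'}\big\{f(\xi')+\tfrac14|\xi-\xi'|^2\big\}\Big)\,d\gamma(\xi)\le\Big(\int e^{-f}d\gamma\Big)^{-1}.\tag{4}$$
The value $+\infty$ is allowed, by truncation and monotone convergence.

**Lemma 1.** If $V_N(1)>v>0$, there is a relaxed policy of length $N$ with
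$$\mathbb E\exp\Big(\frac{\sum_t|r_t|^2}{4\|G\|^2}\Big)\le\frac1v,\qquad\text{and hence}\qquad \mathbb E\sum_t|r_t|^2\le4\|G\|^2\log\frac1v .$$

*Proof.* By fixing the seed, choose a deterministic controller with success probability greater than $v$. Choose a compact set $\mathcal S$ of innovation sequences on which it succeeds, with $\gamma(\mathcal S)\ge v$. Let
$$f_t(\xi_{0:t})=-\log\gamma\{\xi_{t+1:N-1}:\xi_{0:N-1}\in\mathcal S\}.$$
Here $f_{-1}=-\log\gamma(\mathcal S)$, while $f_{N-1}$ is zero on $\mathcal S$ and infinite elsewhere. These functions are lower semicontinuous by Fatou's lemma, and $e^{-f_{t-1}}=\int e^{-f_t}d\gamma(\xi_t)$.

We construct a modified sequence $\tilde\xi$ causally. Given $\tilde\xi_{0:t-1}$ with $f_{t-1}$ finite, choose $\tilde\xi_t$ to minimize
$$f_t(\tilde\xi_{0:t-1},\,\cdot\,)+\tfrac14|\xi_t-\cdot\,|^2 .$$
The minimum is finite and attained, and a measurable minimizer exists [21, Thm. 14.37]. Thus $f_t$ stays finite, and $\tilde\xi_{0:N-1}\in\mathcal S$ always. By (4),
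$$\exp\Big(f_t(\tilde\xi_{0:t})+\tfrac14\sum_{j\le t}|\xi_j-\tilde\xi_j|^2\Big)$$
is a supermartingale with initial value at most $1/v$.

Use the trajectory of the chosen controller under $\tilde\xi$ as the relaxed policy. It lies in $\mathcal K$ and has residuals $G(\xi_t-\tilde\xi_t)$. This proves the first bound, and Jensen's inequality gives the second. ∎

### B. From Samples

Lemma 1 is not constructive. To obtain an algorithm, we minimize the expected sum of residual norms. Suppose $\|A\|,\|B\|\le\kappa$ with $\kappa\ge1$. Set $F_N=0$ and, for $a=(z',u)$,
$$\begin{aligned}
\Psi_t(\theta,a)&=|\theta+Bu-z'|+F_{t+1}(z'),\\
W_t(\theta)&=\min_{a\in\mathcal K}\Psi_t(\theta,a),\\
F_t(z)&=\mathbb E\,W_t(Az+G\xi).
\end{aligned}$$
These functions are convex. Moreover, $W_t$ is 1-Lipschitz, $F_t$ is $\kappa$-Lipschitz, and $\Psi_t$ is $3\kappa$-Lipschitz in $a$. By backward induction, $F_0(\mu_0)$ is the least value of $\mathbb E\sum_t|r_t|$ over relaxed policies. The algorithm never evaluates these functions.

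An *elementary operation* is a projection $\Pi$ onto $\mathcal K$, a basic vector operation, or a product of a vector with $A$, $B$, $G$ or their transposes.

**Lemma 2.** Let $S=144N^6$. For any $t$ and $\theta$, using $S$ Gaussian sample vectors and $O(S^N)$ elementary operations, one can compute a random $\hat a\in\mathcal K$ with
$$\mathbb E\,\Psi_t(\theta,\hat a)-W_t(\theta)\le\frac{\kappa\rho}{4N^2}.$$

*Proof.* Consider tuples $a=(a_t,\dots,a_{N-1})$ in which $a_t$ is constant and $a_j$ is a function of $\xi_{t+1:j}$. Give them the inner product $\mathbb E\sum_j\langle a_j,a'_j\rangle$, with norm $\|\cdot\|_{\mathcal H}$. Put $r_t=\theta+Bu_t-z_{t+1}$, define the later residuals as before, and let $J(a)=\mathbb E\sum_{j\ge t}|r_j|$.

The functional $J$ is convex. On $\mathcal K$-valued tuples, backward induction gives $J(a)\ge\Psi_t(\theta,a_t)$, and some $a^*$ attains $J(a^*)=W_t(\theta)$.

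Draw independent $\omega_0,\dots,\omega_{S-1}\sim\gamma$ and start from $a^0=0$. Given $a^i$, let $\ell_j^i=r_j^i/|r_j^i|$, with $0/0=0$ and $\ell_N^i=0$. Define, pointwise in $\xi_{t+1:j}$,
$$g_j^i=\big(A^\top\ell_{j+1}^i(\xi_{t+1:j},\omega_i)-\ell_j^i,\ \ B^\top\ell_j^i\big),\qquad a_j^{i+1}=\Pi(a_j^i-\beta g_j^i),\tag{5}$$
where $\beta=\rho/(3\kappa\sqrt S)$.

Since $\omega_i$ is independent of $a^i$, the average of $g^i$ over $\omega_i$ is a subgradient of $J$ at $a^i$. Also $|g_j^i|\le3\kappa$. Nonexpansiveness of $\Pi$ gives
$$\mathbb E\|a^{i+1}-a^*\|_{\mathcal H}^2\le\mathbb E\|a^i-a^*\|_{\mathcal H}^2-2\beta\,\mathbb E[J(a^i)-J(a^*)]+9\kappa^2N\beta^2 .$$
Summing and using $\|a^*\|_{\mathcal H}^2\le N\rho^2$, we obtain
$$\frac1S\sum_{i<S}\mathbb E[J(a^i)-J(a^*)]\le\frac{3\kappa\rho N}{\sqrt S}=\frac{\kappa\rho}{4N^2}.$$
By convexity, $\hat a=S^{-1}\sum_{i<S}a_t^i$ has the stated accuracy.

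The recursion (5) is closed on histories whose entries belong to $\{\omega_0,\dots,\omega_{S-1}\}$. There are at most $2S^{N-1}$ such histories, and each is updated $S$ times. ∎

The *sampled policy* with $K$ repetitions is defined as follows. At stage $t$, set $\theta_t=Az_t+G\xi_t$, run Lemma 2 independently $K$ times with fresh samples, and let $a_t$ be the average of the outputs.

**Lemma 3.** The sampled policy satisfies $\sum_t|r_t|=F_0(\mu_0)+\mathcal M+\Delta$, where for all real $\beta$,
$$\mathbb E\,e^{\beta\mathcal M}\le e^{\beta^2N\|G\|^2/2},\qquad \mathbb E\exp\Big(\frac{K\Delta}{6\kappa\rho}\Big)\le\exp\Big(\frac K{12N}\Big).$$

*Proof.* Define
$$\mathcal M=\sum_t\big(W_t(\theta_t)-F_t(z_t)\big),\qquad \Delta=\sum_t\big(\Psi_t(\theta_t,a_t)-W_t(\theta_t)\big).$$
The identity follows by telescoping. Given the past, the $t$-th term of $\mathcal M$ is a centered $\|G\|$-Lipschitz function of $\xi_t$. Repeated use of (1) gives the first bound.

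Now condition on the past and on $\xi_t$. The error of one run of Lemma 2, divided by $6\kappa\rho$, is a variable $X\in[0,1]$ with mean at most $1/(24N^2)$. Hence
$$\mathbb Ee^X\le1+2\mathbb EX\le e^{1/(12N^2)}.$$
By convexity, the error of the averaged output is at most the average error. Multiplying over the $K$ runs and then over the $N$ stages gives the second bound. ∎

## IV. Controller Design

Let Assumption 1 hold, fix $\varepsilon\in(0,1]$, and set
$$N=\lceil4\kappa^2/\varepsilon\rceil.\tag{6}$$
Any relaxed policy of length $N$ defines a controller in two steps.

### A. Averaging Overlapping Plans

For each integer $j>-N$, start a copy of the policy at time $\max(j,0)$ from the state $\mu_0$, and feed it the observed innovations. Copy $j$ is active through time $j+N-1$. Exactly $N$ copies are active at each time $k\ge0$.

Let $(\bar z_{k+1},\bar u_k)\in\mathcal K$ be the average of their outputs, with $\bar z_0=\mu_0$, and put
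$$e_k=A\bar z_k+B\bar u_k+G\xi_k-\bar z_{k+1}.$$

### B. Cancelling the Residual

At time $k$, solve the nominal problem
$$\min\sum_{t<L}\big(|\zeta_{t+1}|^2+|\nu_t|^2\big)\quad\text{s.t. (3) with }e=e_k,\quad(\zeta_{t+1},\nu_t)\in\varepsilon L^{-1}\mathcal K.\tag{7}$$
For polytopic $\mathcal K$ this is a quadratic program. Denote its solution by $(\zeta^{[k]},\nu^{[k]})$ and apply
$$u_k=\bar u_k+\sum_{t=0}^{\min(k,L-1)}\nu_t^{[k-t]}.\tag{8}$$
If (7) is infeasible, declare failure and apply zero input from then on.

**Lemma 4.** Until failure, $(z_{k+1},u_k)\in(1+\varepsilon)\mathcal K$. Let $D_j$ be the largest residual norm of copy $j$ when run for all $N$ stages. Failure at time $k$ requires
$$\frac1N\sum_{j=k-N+1}^kD_j>\frac{\varepsilon\rho}{2\kappa}.\tag{9}$$

*Proof.* By (2),
$$z_{k+1}-\bar z_{k+1}=A(z_k-\bar z_k)+B(u_k-\bar u_k)+e_k .$$
Induction using (3) and (8) gives $z_{k+1}-\bar z_{k+1}=\sum_{t=0}^{\min(k,L-1)}\zeta_{t+1}^{[k-t]}$. The total correction is a sum of at most $L$ elements of $\varepsilon L^{-1}\mathcal K$, so it lies in $\varepsilon\mathcal K$.

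The vector $e_0$ is the average of the current residuals of the active copies. For $k\ge1$, replacing copy $k-N$ by copy $k$ adds to this average the term
$$N^{-1}A\big(z_k^{(k-N)}-\mu_0\big),$$
where $z_k^{(j)}$ is the state of copy $j$. This term has norm at most $2\kappa\rho/N\le\varepsilon\rho/(2\kappa)$. If (9) is false, then $|e_k|\le\varepsilon\rho/\kappa$, and (7) is feasible by Assumption 1. ∎

## V. Controller Properties

**Theorem 1 (Amplification of feasibility).** Let Assumption 1 hold, let $\varepsilon\in(0,1]$, and let $N$ be given by (6). If $V_N(1)>0$, then for every $T$,
$$1-V_T(1+\varepsilon)\le\frac{T}{V_N(1)}\exp\Big(-\frac{\varepsilon^2d}{16\kappa^2}\Big).$$

*Proof.* Use the policy of Lemma 1 in Section IV. Each copy satisfies $\mathbb E\exp(D_j^2/(4\|G\|^2))\le1/v$. By convexity, the average in (9) satisfies the same bound, although the copies are dependent. Markov's inequality bounds the probability of (9) by $v^{-1}e^{-\varepsilon^2d/(16\kappa^2)}$. Sum over $k<T$ and let $v\uparrow V_N(1)$. ∎

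**Theorem 2 (Sampling-based SMPC).** Let Assumption 1 hold, let $\varepsilon\in(0,1]$, let $N$ be given by (6), and set
$$c=\frac{\varepsilon^2}{256\kappa^2N}.$$
Suppose that $V_N(1)>e^{-cd}$. For $p_f\in[2e^{-cd},1)$, use in Section IV the sampled policy with $K=\lceil12N\log(2/p_f)\rceil$. Then, for every $T$,
$$\mathbb P\big((z_{k+1},u_k)\in(1+\varepsilon)\mathcal K,\ \ 0\le k<T\big)\ge1-Tp_f .$$
Each step requires the filter update, problem (7), and $N^{O(N)}\log(2/p_f)$ elementary operations.

*Proof.* Put $b=\varepsilon\rho/(8\kappa)$. Lemma 1 with $v=e^{-cd}$ and the Cauchy–Schwarz inequality give
$$F_0(\mu_0)\le\sqrt{4N\|G\|^2cd}=b .$$
Let $\bar{\mathcal M}$ and $\bar\Delta$ be the averages, over the active copies, of the variables in Lemma 3. By convexity they obey the same exponential moment bounds.

The right side of (9) equals $4b$, so failure requires $\bar{\mathcal M}>b$ or $\bar\Delta>2b$. The first event has probability at most
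$$\exp\Big(-\frac{b^2}{2N\|G\|^2}\Big)=e^{-2cd}\le p_f/2 .$$
Since $2b/(6\kappa\rho)=\varepsilon/(24\kappa^2)\ge1/(6N)$, the second has probability at most $e^{-K/(12N)}\le p_f/2$. A union bound over $k$ proves the guarantee. Each step calls Lemma 2 exactly $NK$ times, which gives the operation count. ∎

The controller does not need to know the policy whose existence is assumed.

To state the threshold, let
$$d_0=\operatorname{tr}(GG^\top)/\|G\|^2$$
be the effective rank of the noise in (2).

**Corollary 1 (Sharp threshold).** Let Assumption 1 hold with $\mu_0=0$. Fix a reference length $T_0$ and define $s^*=\inf\{s:V_{T_0}(s)\ge1/2\}$. Then
$$\frac{\sqrt{d_0}}{6\kappa}\le\frac{s^*\rho}{\|G\|}\le\kappa\big(\sqrt{d_0}+\sqrt{2\log(2T_0)}\big).\tag{10}$$
Let $\varepsilon\in(0,1/2]$ satisfy $N\le T_0$, and put $\delta=2\exp(-\varepsilon^2d_0/(48\kappa^2)^2)$. Then:

1. $V_N((1-\varepsilon)s^*)\le T_0\delta$.
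2. $V_T((1+2\varepsilon)s^*)\ge1-T\delta$ for every $T$.
3. If $2e^{-cd_0/(36\kappa^2)}\le p_f<1$, the controller of Theorem 2, designed for a suitable multiple of $\mathcal K$, stays in $(1+2\varepsilon)s^*\mathcal K$ for $T$ steps with probability at least $1-Tp_f$, for every $T$.

*Proof.* Success at the first step requires $|G\xi_0|\le\sqrt2\kappa s\rho$. The variable $X=|G\xi_0|^2/\operatorname{tr}(GG^\top)$ is a convex combination of squares of independent standard normals, so $\mathbb Ee^{-9X}\le19^{-1/2}$. Hence
$$\mathbb P(X\le1/18)\le\sqrt{e/19}<1/2,$$
which gives the lower bound in (10).

For the upper bound, cancel each $G\xi_k$ directly using (3). This stays in $s\mathcal K$ as long as $|G\xi_k|\le s\rho/\kappa$. Apply (1) and a union bound over $k<T_0$.

Replacing $\mathcal K$ by $s\mathcal K$ preserves $\kappa$ and replaces $d$ by $s^2d$. For item 1, apply Theorem 1 at $s=(1-\varepsilon)s^*$. Here $V_{T_0}((1+\varepsilon)s)<1/2$ and, by (10), $s^2d\ge d_0/(144\kappa^2)$.

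For items 2 and 3, apply Theorems 1 and 2 at $s=s^*(1+2\varepsilon)/(1+\varepsilon)$. Here $V_N(s)\ge V_{T_0}(s)\ge1/2$ and $s^2d\ge d_0/(36\kappa^2)$. ∎

It remains to show that $\kappa$ need not grow with the dimension.

**Theorem 3 (Generic plants).** Fix $M\ge1$ and $\alpha,\eta\in(0,1]$. There are $\kappa$ and $n_0$, depending only on these numbers, with the following property. Let $n\ge n_0$, $\alpha n\le m\le n$, and $\|A_0\|,\|B_0\|\le M$. Let
$$A=A_0+\frac\eta{\sqrt n}\Gamma_A,\qquad B=B_0+\frac\eta{\sqrt n}\Gamma_B,$$
where all entries of $\Gamma_A$ and $\Gamma_B$ are independent standard normals. With probability at least $1-4e^{-n}$, Assumption 1 holds with $\rho=M\sqrt n$ for every compact convex $\mathcal K$ such that
$$M^{-1}[-1,1]^{n+m}\subseteq\mathcal K\subseteq\{a:|a|\le M\sqrt n\}.$$

*Proof.* See the Appendix. ∎

For these plants, suppose that $\mu_0=0$ and that $d_0$ is proportional to $n$, and take $T_0=n$. Corollary 1 then gives the dichotomy stated in the abstract.

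The condition on $d_0$ concerns the sensors and the noise. For example, let $C=I$ and let $Q,R$ have eigenvalues in $[1/M,M]$. Then $Q\preceq P\preceq ARA^\top+Q$, so $GG^\top$ lies between constant multiples of $AA^\top$. In that case $d_0$ is of order $n$ whenever $\operatorname{tr}(AA^\top)$ is.

**Remark 1 (Affine policies miss the threshold).** Let $\mathcal K$ be the unit box and $m\le n$. If $u_0$ is affine in $y_0$, then $(z_1,u_0)$ is Gaussian and $z_1-Bu_0$ has covariance $GG^\top$. Some coordinate therefore has variance at least $\operatorname{tr}(GG^\top)/(4\kappa^2n)$. A failure probability of at most $p_f<1/2$ requires
$$s\ge\frac{\mathrm{cdf}^{-1}(1-p_f)}{2\kappa}\sqrt{\operatorname{tr}(GG^\top)/n}.$$
In the regime above, this exceeds $s^*$ by a factor of order $\sqrt{\log(1/p_f)}$, which is of order $\sqrt n$ when $p_f=e^{-\Theta(n)}$.

**Remark 2 (Some coupling is needed).** Take $A=B=C=Q=R=I$, so that $G=I$, with the unit box and $\mu_0=0$. At $s=2\sqrt{\log n}$, the input $u_k=-\xi_k$ shows that $V_N(s)\to1$ for fixed $N$. But $1-V_1(2s)=\mathbb P(\|\xi_0\|_\infty>4s)$ is only polynomially small. Thus Theorem 1 fails if Assumption 1 is replaced by norm bounds and ordinary controllability.

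## VI. An Unstable Example

Let $A=\lambda O$ with $O$ orthogonal and $\lambda>1$. Let $B=C=I$ and $\mu_0=0$, and let $P,Q,R$ be positive multiples of $I$. Then $GG^\top=\phi I$ for some $\phi>0$. After rotating the innovations, (2) reads
$$z_{k+1}=\lambda Oz_k+u_k+\sqrt\phi\,\xi_k .$$
Take $\mathcal K=\{|z|\le Z\sqrt n\}\times[-U,U]^n$, and define
$$\chi=1-\lambda^{-2},\qquad U_0=\sqrt{\pi\phi\chi/2}.$$

**Theorem 4 (Critical actuator limit).**

1. For every orthogonal $O$ and all $U,Z,T$,
$$V_T(1)\le\exp\Big[-\frac{nT}{4\phi}\Big(\sqrt{2/\pi}\,(U_0-U)-Z/T\Big)_+^2\Big].$$
2. Suppose that $\chi<2/\pi$ and
$$U>U_1:=U_0\sqrt{\frac{1-\chi}{1-\pi\chi/2}} .$$
There are $Z,c'>0$, independent of $n$, such that the following holds with probability tending to one for Haar distributed $O$. The controller of Theorem 2, designed for a slightly smaller set, stays in $\mathcal K$ for $T$ steps with probability at least $1-Te^{-c'n}$, for every $T$.

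*Proof.* For item 1, take $0<v<V_T(1)$ and the relaxed policy of Lemma 1 with length $T$. Define
$$p_{-1}=0,\qquad p_t=\lambda^{-1}Op_{t-1}+\xi_t .$$
Each coordinate of $p_t$ is centered Gaussian with variance at most $1/\chi$. Since $z_t$ is independent of $\xi_t$,
$$\mathbb E\langle z_{t+1},p_t\rangle=\mathbb E\langle z_t,p_{t-1}\rangle+n\sqrt\phi+\mathbb E\langle u_t-r_t,p_t\rangle .$$
We have $\mathbb E\langle u_t,p_t\rangle\ge-nU\sqrt{2/(\pi\chi)}$ and $\mathbb E\langle z_T,p_{T-1}\rangle\le nZ/\sqrt\chi$. Summing over $t$ and applying the Cauchy–Schwarz inequality to the residuals gives
$$\frac ZT\ge\sqrt{\phi\chi}-U\sqrt{2/\pi}-\sqrt{\frac{4\phi\log(1/v)}{nT}} .$$
Rearrange and let $v\uparrow V_T(1)$. Item 2 is proved in the Appendix. ∎

The ratio $U_1/U_0$ tends to one as $\lambda\downarrow1$, and it is below $1.031$ at $\lambda=1.05$.

For comparison, the linear feedback $u_k=-\chi(\lambda Oz_k+\sqrt\phi\,\xi_k)$ has stationary variance $\phi\chi$ per actuator. The critical hard limit is therefore about $\sqrt{\pi/2}\approx1.25$ standard deviations of this linear input. At that limit, the linear feedback would overload about one actuator in five at every step.

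## VII. Conclusions

For large generic plants with proportionally many actuators and noise directions, feasibility under hard input constraints has a sharp threshold. Below it, all controllers fail quickly. Above it, a sampling-based SMPC remains feasible for exponentially long with polynomial work per step.

The result concerns scaling with the dimension. The factor $N^{O(N)}$ and the constant $\kappa$ from Theorem 3 can be very large, and we do not claim that the controller is practical as stated. Reducing these constants and closing the gap between $U_0$ and $U_1$ remain open.

## References

[1] E. Joa, M. Bujarbaruah, F. Borrelli, "Output feedback stochastic MPC with hard input constraints," arXiv preprint, Feb. 2023.

[2] M. Cannon, Q. Cheng, B. Kouvaritakis, S. V. Raković, "Stochastic tube MPC with state estimation," *Automatica*, 2012.

[3] M. Farina, L. Giulioni, L. Magni, R. Scattolini, "An approach to output-feedback MPC of stochastic linear discrete-time systems," *Automatica*, 2015.

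[4] P. Hokayem, E. Cinquemani, D. Chatterjee, F. Ramponi, J. Lygeros, "Stochastic receding horizon control with output feedback and bounded controls," *Automatica*, 2012.

[5] C. Karam, M. Tacchi-Bénard, M. Fiacchini, "A stochastic tube-based MPC framework with hard input constraints," arXiv:2602.19867, 2026.

[6] A. Abate, M. Prandini, J. Lygeros, S. Sastry, "Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems," *Automatica*, 2008.

[7] G. Calafiore, M. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, 2006.

[8] A. Nemirovski, A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer, 2006.

[9] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, 2014.

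[10] M. Kearns, Y. Mansour, A. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

[11] G. Lan, Z. Zhou, "Dynamic stochastic approximation for multi-stage stochastic optimization," *Math. Program.*, 2021.

[12] J. Zhang, P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv preprint, 2025.

[13] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, 1991.

[14] O. Etesami, S. Mahloujifar, M. Mahmoody, "Computational concentration of measure: optimal bounds, reductions, and more," *SODA*, 2020.

[15] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

[16] S. J. Szarek, "On Kashin's almost Euclidean orthogonal decomposition of $\ell_n^1$," *Bull. Acad. Polon. Sci.*, 1978.

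[17] D. Spielman, S.-H. Teng, "Smoothed analysis of algorithms," *J. ACM*, 2004.

[18] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[19] C. Gökçek, P. Kabamba, S. Meerkov, "An LQR/LQG theory for systems with saturating actuators," *IEEE Trans. Autom. Control*, 2001.

[20] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford, 2013.

[21] R. T. Rockafellar, R. Wets, *Variational Analysis*, Springer, 1998.

[22] K. Davidson, S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix

### A. Proof of Theorem 3

Set $L=\lceil1/\alpha\rceil+1$ and take $n$ large enough that $m\ge2L$. Below, $C_*\ge1$ denotes a constant that depends only on $M,\alpha,\eta$ and may change from line to line.

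A standard Gaussian matrix of size at most $n\times n$ has norm above $2\sqrt n+t$ with probability at most $e^{-t^2/2}$ [22]. Thus the event
$$\Omega=\{\|A\|,\|B\|\le M+4\}$$
has probability at least $1-2e^{-2n}$.

We use two volume estimates. The $\ell_1$ ball of radius $b$ in $\mathbb R^j$ has volume $(2b)^j/j!\le(2eb/j)^j$.

- *Covering.* Every subset of $\{\sigma\in\mathbb R^n:\|\sigma\|_1\le\delta\sqrt n\}$ contains a Euclidean $\delta$-net with at most $(3e)^n$ points. Indeed, the balls of radius $\delta/2$ around a $\delta$-separated set are disjoint. Each has volume at least $(\delta/\sqrt n)^n$, and all lie in the $\ell_1$ ball of radius $3\delta\sqrt n/2$.
- *Small balls.* Let $Y\in\mathbb R^j$, with $\alpha n/2\le j\le n$, be Gaussian with any mean and covariance $\eta^2\tau^2I/n$. Bounding its density by its maximum gives
$$\mathbb P(\|Y\|_1\le b\sqrt n)\le(C_*b/\tau)^j.\tag{11}$$

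**Step 1: Dual formulation.** Let $\mathcal C$ be the compact convex set of vectors $e$ for which (3) has a solution with all entries in $[-1,1]$. For $q_0,\dots,q_{L-1}\in\mathbb R^n$, put $\sigma_t=q_t-A^\top q_{t-1}$ and
$$\mathcal F(q)=\sum_{t=0}^{L-1}\|B^\top q_t\|_1+\sum_{t=1}^{L-1}\|\sigma_t\|_1 .$$
Pairing the equation for $\zeta_{t+1}$ with $q_{L-1-t}$ gives
$$\langle q_{L-1},e\rangle=\sum_{t=1}^{L-1}\langle\sigma_{L-t},\zeta_t\rangle-\sum_{t=0}^{L-1}\langle B^\top q_{L-1-t},\nu_t\rangle .$$
By linear programming duality, the support function of $\mathcal C$ at $q_{L-1}$ is the minimum of $\mathcal F$ over $q_0,\dots,q_{L-2}$. We will bound $\mathcal F(q)$ below by a constant multiple of $\sqrt n\,|q_{L-1}|$.

**Step 2: A one-step bound.** We claim that, for a small constant $\delta_1>0$,
$$\|\sigma\|_1+\|B^\top\sigma\|_1\ge\delta_1\sqrt n\,|\sigma|\qquad\text{for all }\sigma,\tag{12}$$
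on $\Omega$ outside an event of probability $e^{-n}$.

Take a $\delta_1$-net of the unit vectors with $\|\sigma\|_1\le\delta_1\sqrt n$. If (12) fails on $\Omega$, some net point satisfies $\|B^\top\sigma\|_1\le C_*\delta_1\sqrt n$. By (11), the probability of this is at most $(3e)^n(C_*\delta_1)^m$. Since $m\ge\alpha n$, this is at most $e^{-n}$ for small $\delta_1$.

**Step 3: A trajectory bound.** We claim that, for a small constant $\delta_2>0$,
$$\mathcal F(q)\ge\delta_2\sqrt n\,|q_0|\qquad\text{for all }q,\tag{13}$$
on $\Omega$ outside an event of probability $e^{-n}$.

Suppose that $|q_0|=1$ and $\mathcal F(q)<\delta_2\sqrt n$. Round $q_0$ to a $\delta_2$-net of the sphere with at most $(3/\delta_2)^n$ points. Round each $\sigma_t$ to a $\delta_2$-net of the $\ell_1$ ball of radius $\delta_2\sqrt n$. There are at most $C_*^n\delta_2^{-n}$ possible results. On $\Omega$, the trajectory $q_t=A^\top q_{t-1}+\sigma_t$ generated by the rounded data satisfies
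$$\|B^\top q_t\|_1\le C_*\delta_2\sqrt n,\qquad0\le t<L.\tag{14}$$

Fix the rounded data. We bound the probability of (14) without conditioning on $\Omega$. Let $\tau_t$ be the distance from $q_t$ to the span of $q_0,\dots,q_{t-1}$, so that $\tau_0=1$.

Given $A$ and the earlier vectors $B^\top q_j$, the vector $B^\top q_t$ is Gaussian with covariance $\eta^2\tau_t^2I/n$. Set
$$\vartheta=\frac{n-m/2}{L-1}\le m .$$
By (11), the probability of (14) given $A$ is at most
$$\prod_{t=0}^{L-1}\min\{1,(C_*\delta_2/\tau_t)^m\}\le(C_*\delta_2)^{n+m/2}\prod_{t=1}^{L-1}\Big(\frac{\tau_t}{\tau_{t-1}}\Big)^{-\vartheta(L-t)}.\tag{15}$$
Here we kept the exponent $m$ at $t=0$ and lowered it to $\vartheta$ for $t\ge1$.

Now reveal $\Gamma_A^\top$ successively along the Gram–Schmidt directions of $q_0,q_1,\dots$. Each direction is determined by the earlier observations and is orthogonal to the earlier directions, so its image is a fresh standard Gaussian vector. Hence, given $q_{0:t-1}$, the vector $q_t$ is Gaussian with covariance $\eta^2\tau_{t-1}^2I/n$.

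It follows that $\tau_t/\tau_{t-1}$ is conditionally the norm of a Gaussian vector in dimension $n-t$ with covariance $\eta^2I/n$. By (11),
$$\mathbb P(\tau_t/\tau_{t-1}\le b\mid q_{0:t-1})\le(C_*b)^{n-t}.$$
For $0\le\beta\le n-m/2$ we have $n-t-\beta\ge1$. Integrating the last bound gives
$$\mathbb E\big[(\tau_t/\tau_{t-1})^{-\beta}\mid q_{0:t-1}\big]\le C_*^\beta\frac{n-t}{n-t-\beta}\le nC_*^n .$$
All the exponents $\vartheta(L-t)$ in (15) lie in this range. Therefore (14) has probability at most $C_*^n\delta_2^{n+m/2}$.

The union bound over the rounded data is $C_*^n\delta_2^{m/2}$, which is at most $e^{-n}$ for small $\delta_2$. This proves (13).

**Step 4: Conclusion.** With probability at least $1-4e^{-n}$, the event $\Omega$ and the bounds (12) and (13) all hold. Apply (12) to $\sigma_t$, using $B^\top\sigma_t=B^\top q_t-B^\top A^\top q_{t-1}$. This gives
$$|q_t|\le C_*\big(|q_{t-1}|+\mathcal F(q)/\sqrt n\big).$$
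Together with (13), it yields $\mathcal F(q)\ge\delta_3\sqrt n\,|q_{L-1}|$ for a constant $\delta_3>0$.

By Step 1, $\mathcal C$ contains the Euclidean ball of radius $\delta_3\sqrt n$. Scaling the solutions of (3) by $1/(ML)$ proves Assumption 1 with
$$\kappa=\max\{M+4,\ L,\ M^2L/\delta_3\}.\qquad∎$$

### B. Proof of Theorem 4, Item 2

Choose $\varepsilon\in(0,1]$ such that $U'=U/(1+\varepsilon)>U_1$. For a scalar standard normal $X$, define the increasing function
$$\psi(\tau)=\phi+\lambda^2\,\mathbb E\big(\sqrt\tau\,|X|-U'\big)_+^2 .$$
Dropping the positive part gives
$$\lambda^{-2}(\psi(\tau)-\tau)\le\chi\tau-2U'\sqrt{2\tau/\pi}+U'^2+\phi(1-\chi).$$
At $\bar\tau=2U'^2/(\pi\chi^2)$ the right side is negative, because $U'>U_1$. Hence the sequence $\tau_0=\phi$, $\tau_{t+1}=\psi(\tau_t)$ stays below $\bar\tau$. Put
$$\mathcal K'=\{|z|\le\sqrt{\bar\tau n}\}\times[-U',U']^n,\qquad \rho^2=(\bar\tau+U'^2)n,\qquad Z=(1+\varepsilon)\sqrt{\bar\tau}.$$
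Then $\mathcal K=(1+\varepsilon)\mathcal K'$. We check the hypotheses of Theorem 2 for $\mathcal K'$.

*Assumption 1.* For a fixed unit vector $p$, comparison of volumes gives $\mathbb P(\|Op\|_1\le b\sqrt n)\le(eb)^n$. The net argument of Step 2 then yields Kashin's inequality [15]: for an absolute $\delta>0$, with probability tending to one,
$$\|p\|_1+\|Op\|_1\ge\delta\sqrt n\,|p|\qquad\text{for all }p.$$
Equivalently, $[-1,1]^n+O^\top[-1,1]^n$ contains the ball of radius $\delta\sqrt n$. Every $e$ can therefore be written as $-\nu_0-\lambda^{-1}O^\top\nu_1$, with entries of $\nu_0$ and $\nu_1$ bounded by $\lambda|e|/(\delta\sqrt n)$. This solves (3) with $L=2$ and $|\zeta_1|\le(1+\lambda/\delta)|e|$. Thus Assumption 1 holds with $\kappa$, and hence $N$, independent of $n$.

*Survival for $N$ steps.* Let $\theta_t=\lambda Oz_t+\sqrt\phi\,\xi_t$, and let $u_t$ be $-\theta_t$ clipped to $[-U',U']^n$. Then $z_{t+1}=\mathrm{dz}(\theta_t)$, where the coordinatewise deadzone dz is odd and 1-Lipschitz. We show by induction that, on an enlarged probability space,
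$$|\theta_t-\sqrt{\tau_t}\,X_t|=o(\sqrt n)\quad\text{in probability},\tag{16}$$
where the $X_t$ are independent standard Gaussian vectors. For $t=0$, take $X_0=\xi_0$.

Suppose (16) holds up to time $t$. By the law of large numbers and the oddness of dz, the Gram matrix of $z_1,\dots,z_{t+1}$ divided by $n$ converges to a diagonal matrix with positive entries $(\tau_j-\phi)/\lambda^2$, $1\le j\le t+1$. The projection of $z_{t+1}$ onto the span of $z_1,\dots,z_t$ therefore has norm $o(\sqrt n)$.

So far, $O$ has been revealed only on that span. Conditionally, it maps the remaining component of $z_{t+1}$ to a uniformly directed vector in a subspace of codimension at most $t$. Represent this direction by projecting and normalizing a fresh standard Gaussian vector $X'$. Then
$$\lambda Oz_{t+1}=\sqrt{\tau_{t+1}-\phi}\,X'+o(\sqrt n).$$
Adding $\sqrt\phi\,\xi_{t+1}$ proves (16) at time $t+1$.

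In particular, $|z_t|^2/n$ converges to a limit below $\bar\tau$ for each $t\le N$. With probability tending to one over $O$, this controller therefore stays in $\mathcal K'$ for $N$ steps with probability at least $1/2$. Since $d=\rho^2/\phi$ is proportional to $n$, Theorem 2 with $p_f=2e^{-cd}$ completes the proof. ∎
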